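# UNIVERSALITY RESULTS FOR CONIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how complicated weak infeasibility and duality gaps can be when the matrix of a conic program is fixed and only the right hand side varies. For Cartesian powers of a closed semialgebraic cone there is a dichotomy. If the cone is polyhedral, neither phenomenon occurs. Otherwise, each can be made to occur on any prescribed semialgebraic subset of a standard surface of right hand sides.

For semidefinite programming we prove more. Every finite sequence of arithmetic operations and exact least–norm semidefinite solves, in which earlier results may serve as later coefficients, is simulated by one semidefinite program of polynomial size. The input $u$ enters only its right hand side, through $u$ and $\|u\|^2$. It follows that every nonnegative semialgebraic function is a duality gap.

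We also determine how often, in the worst case, a method that reads increasingly accurate data must revise its verdict on feasibility. For matrices of order $n$ and $m\le n(n+1)/2$ equations, the answer is $\Theta(m)$ if only the right hand side is inexact. It is $\Theta(mn^2)$ if all data are inexact and $m\ge n$.

KEY WORDS: Conic convex programming, weak infeasibility, duality gap, semidefinite programming, inexact data.

AMS subject classification: 90C25, 90C22, 90C46, 14P10.

## 1 Introduction

Let $\mathcal K$ be a closed convex cone. We consider the conic convex program

$$p^*=\inf\{c^{\rm T}x\mid Ax=b,\ x\in\mathcal K\}\tag{P}$$

and its dual

$$d^*=\sup\{b^{\rm T}y\mid c-A^{\rm T}y\in\mathcal K^*\}.\tag{D}$$

If $\mathcal K$ is not polyhedral, then (P) can be infeasible although it has arbitrarily accurate approximate solutions, and it can be feasible with $p^*>d^*$. Luo, Sturm and Zhang [13] classified these states, gave a dual form of the regularization of Borwein and Wolkowicz [4], and explained what an inexact solution proves. For semidefinite matrices of order $n$, their regularization ends within $n$ steps, and all the steps fit into the single semidefinite program of Ramana [19]. Later work gave normal forms for pathological instances [11, 18] and described the linear maps under which the semidefinite cone has a nonclosed image [9, 18].

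Those results describe a pathological instance, or decide whether a matrix $A$ admits one. They leave open how the pathological instances lie among the others, and how far the status of a program can be learned from approximations to its data. Since the feasible right hand sides form the convex cone $A\mathcal K$, one might expect simple answers, governed by the number of regularization steps. We show that the opposite is true.

First, for the powers of a closed semialgebraic cone, weak infeasibility and duality gaps are either absent or can be prescribed on an arbitrary semialgebraic set (Theorem 1 and Corollary 1). The second alternative holds for every such cone that is not polyhedral, and also for the exponential cone.

Second, Ramana's collapse of many auxiliary programs into one is an instance of a general principle. Any circuit of arithmetic operations and exact least–norm semidefinite solves collapses into one semidefinite program of polynomial size, with a matrix that does not depend on the input (Theorem 2). Hence Turing reductions to semidefinite feasibility are no stronger than many–one reductions (Corollary 3). Moreover, along a paraboloid of right hand sides, the duality gap can be any nonnegative semialgebraic function (Theorem 3).

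Third, we find the number of revisions that inexact data force on a feasibility test (Theorem 4). In the ranges stated in the abstract, it is proportional to the number of inexact entries. It can therefore be of order $n^4$, although $n$ regularization steps always suffice. As a consequence, we bound from below the size of any regularization that is continuous in the data (Corollary 5).

To the best of our knowledge these results are new. The closest earlier work is the following. Netzer [17] constructed semidefinite representations of certain nonclosed convex sets. Scheiderer [21] did so for all convex semialgebraic sets in the plane, which covers the feasibility pattern of Theorem 3 for $d=1$, without a size bound. Tarasov and Vyalyi [22] reduced the comparison of numbers given by arithmetic circuits to semidefinite feasibility. Meiburg [14] showed that strict and nonstrict rational semidefinite feasibility are many–one equivalent. Hrubeš [8] simulated Boolean circuits by linear programs with an arbitrarily small margin, which is a discrete counterpart of our construction.

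We also use some familiar ideas. The exactness of linearized products at extreme points underlies the cuts of Lovász and Schrijver [12]. Real roots are obtained from moment matrices as in [10]. Optimization gates occur in the theory of fixed points [6]. Counting levels of discontinuity goes back to Hertling [7], and was applied to linear algebra by Ziegler [23]; see [1] for inexact input in convex optimization. The word universality is used in the sense of Mnëv [16].

Section 2 fixes the terminology. Section 3 proves the dichotomy. The simulation theorem is derived in Section 4 and applied to duality gaps in Section 5. Section 6 treats inexact data, and Section 7 lists some limitations and open questions.

**Notation.** The closure and the relative interior of a set $\mathcal S$ are $\operatorname{cl}\mathcal S$ and $\operatorname{rel}\mathcal S$. The dual cone of $\mathcal K$ is $\mathcal K^*$, and $\mathcal K^r$ is its $r$th Cartesian power. We write $X\succeq0$ if $X$ is symmetric and positive semidefinite. All norms are Euclidean.

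## 2 Terminologies and Preliminaries

Problem (P) is *strongly feasible* if $b\in A(\operatorname{rel}\mathcal K)$, and *weakly feasible* if it is feasible but not strongly so. It is *weakly infeasible* if $b\in\operatorname{cl}(A\mathcal K)\setminus A\mathcal K$, and *strongly infeasible* if $b\notin\operatorname{cl}(A\mathcal K)$. These are the notions of [13]. When $d^*$ is finite, the *duality gap* is $p^*-d^*$.

A *system over* $\mathcal K$ consists of finitely many variables in $\mathcal K$, called *blocks*, and finitely many linear equations between their entries. It may contain *parameters*, but these occur only in the right hand sides, and only affinely. A system with $r$ blocks is thus a program over $\mathcal K^r$ with a fixed matrix. When systems are combined, a parameter may be replaced by an affine expression in other variables.

If $\mathcal K$ is not a subspace, then $s^{\rm T}\mathcal K=\Re_+$ for some $s\in\mathcal K^*$. One block therefore supplies a nonnegative scalar variable, and two blocks supply a free one. In particular, linear inequalities are allowed. If we minimize a nonnegative scalar variable, the objective vector lies in the dual cone.

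In a *semidefinite system*, the blocks are positive semidefinite matrices of any order. Its *order* is the sum of their orders, and its *size* is the order plus the number of equations. The blocks can be regarded as diagonal blocks of one positive semidefinite matrix, whose other entries do not occur in the equations. A linear matrix inequality of order $p$ costs one block and $p(p+1)/2$ equations.

**Lemma 1** *Suppose that $c\in\mathcal K^*$, and that there are $x^{(i)}\in\mathcal K$ with $Ax^{(i)}\to b$ and $c^{\rm T}x^{(i)}\to0$. Then $d^*=0$, and this value is attained.*

**Proof:** The point $y=0$ is dual feasible. Every dual feasible $y$ satisfies $b^{\rm T}y=\lim (A^{\rm T}y)^{\rm T}x^{(i)}\le\lim c^{\rm T}x^{(i)}=0$. □

For symmetric matrices $F=(F_0,\dots,F_q)$ of order $p$, we write $F(x)=F_0+\sum_ix_iF_i$. We use Ramana's duality theorem [19] in the following form; see also Section 8 of [13].

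**Proposition 1 (Ramana)** *For all $p$ and $q$, one can write down, in time polynomial in $p+q$, a list $\mathcal R(F,c,\gamma)$ of linear equations and linear matrix inequalities in auxiliary variables, with the following properties.*

- *Its coefficients are rational affine functions of $(F,c)$, and $\gamma$ occurs only as a right hand side.*
- *If $F(x)\succeq0$ has a solution, then $\mathcal R(F,c,\gamma)$ is feasible if and only if $c^{\rm T}x\ge\gamma$ for all solutions $x$.*

Apply this to the feasible constraints $x_0\ge0$, $x_0F_0+\sum_ix_iF_i\succeq0$, with objective $-x_0$ and $\gamma=0$. We obtain a list $\mathcal R_0(F)$ that is feasible if and only if $F(x)\succeq0$ is infeasible.

From real algebraic geometry [3] we use quantifier elimination, Thom's lemma, and the existence of semialgebraic selections. We also use that a semialgebraic function of one variable is piecewise continuous, and that $\dim(\operatorname{cl}\mathcal S\setminus\mathcal S)<\dim\mathcal S$ for nonempty semialgebraic $\mathcal S$.

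## 3 A dichotomy for convex cones

We call a closed convex cone $\mathcal K$ *curved* if there are vectors $s_0,s_1$ and a continuous map $\rho:[0,1]\to\mathcal K$ such that, for all $u\in[0,1]$,

$$s_0^{\rm T}\rho(u)=1,\qquad s_1^{\rm T}\rho(u)=u,\tag{1}$$

and

$$\rho(u)\pm y\in\mathcal K\ \Longrightarrow\ s_1^{\rm T}y=u\,s_0^{\rm T}y.\tag{2}$$

If $\rho(u)$ spans an extreme ray of a pointed cone, then (2) follows from (1), since $y$ must be a multiple of $\rho(u)$.

**Example 1** *The rotated second order cone $\{x\in\Re^3\mid x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$ is curved, with $\rho(u)=(1,u,u^2)$. The exponential cone $\operatorname{cl}\{x\mid x_1>0,\ x_3\ge x_1e^{x_2/x_1}\}$ is curved, with $\rho(u)=(1,u,e^u)$.*

**Lemma 2** *A curved cone is not polyhedral. Conversely, a closed semialgebraic convex cone that is not polyhedral is curved, with a semialgebraic map $\rho$.*

**Proof:** Suppose that $\mathcal K$ is curved and polyhedral. It has finitely many faces, so $\rho(u)$ and $\rho(u')$ lie in the relative interior of the same face for some $u\ne u'$. Applying (2) to a small positive multiple of $\rho(u')$ gives $u'=u$, a contradiction.

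For the converse, let $\mathcal L=\mathcal K\cap(-\mathcal K)$. Choose $s_0\in\mathcal L^\perp$ positive on the nonzero elements of the pointed cone $\mathcal K\cap\mathcal L^\perp$. The extreme points of the compact base $\{x\in\mathcal K\cap\mathcal L^\perp\mid s_0^{\rm T}x=1\}$ form a semialgebraic set $E$, which is infinite because $\mathcal K$ is not polyhedral. Hence $s^{\rm T}E$ contains an interval for some $s\in\mathcal L^\perp$.

A semialgebraic selection is continuous on some subinterval $[\alpha,\beta]$ with $\alpha<\beta$. This gives a continuous semialgebraic map $\rho:[0,1]\to E$ with $s^{\rm T}\rho(u)=\alpha+(\beta-\alpha)u$. With $s_1=(s-\alpha s_0)/(\beta-\alpha)$, we obtain (1). If $\rho(u)\pm y\in\mathcal K$, then the projection of $y$ onto $\mathcal L^\perp$ is a multiple of $\rho(u)$, and (2) follows. □

Every semialgebraic set is described by a formula built with 'and' and 'or' from conditions $f>0$ and $f=0$, where $f$ is a polynomial. The *length* of the formula is its number of symbols, with each polynomial written as a sum of monomials and each power as a repeated product.

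**Theorem 1 (Universality)** *Let $\mathcal K$ be a curved cone, and let $\mathcal S\subseteq[0,1]^d$ be described by a formula of length $\ell$. There are two programs over $\mathcal K^r$, $r=O(\ell)$, in which $A$ and $c$ are fixed and $b$ is an affine function of $(\rho(u_1),\dots,\rho(u_d))$, such that for all $u\in[0,1]^d$ the following hold.*

- *The first program is feasible if $u\in\mathcal S$, and weakly infeasible otherwise.*
- *The second program and its dual attain their optimal values. The duality gap is $0$ if $u\in\mathcal S$, and $1$ otherwise.*

**Proof:** We first multiply a scalar variable $\xi$ by $u_i$. Introduce blocks $x',x''$ and a scalar $\zeta$, subject to

$$x'+x''=2\rho(u_i),\qquad 2\xi=s_0^{\rm T}(x'-x''),\qquad 2\zeta=s_1^{\rm T}(x'-x'').\tag{3}$$

By (2), applied to $y=(x'-x'')/2$, every solution has $\zeta=u_i\xi$. Conversely, any $\xi\in[0,1]$ extends to a solution with $x'=(1+\xi)\rho(u_i)$ and $x''=(1-\xi)\rho(u_i)$, and then $\zeta\in[0,1]$ again. By repeating (3) and taking a linear combination, we can therefore use $\xi f(u)$ as a linear expression, for any polynomial $f$ and any variable $\xi\in[0,1]$.

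Next, we attach a variable $\sigma\in[0,1]$ to each subformula.

- For $f>0$, we take a new variable $\xi\in[0,1]$ and require $\sigma\le\xi f(u)$.
- For $f=0$, we require $\sigma f(u)=0$.
- For the conjunction of subformulas with variables $\sigma'$ and $\sigma''$, we require $\sigma\le\sigma'$ and $\sigma\le\sigma''$.
- For their disjunction, we require $\sigma\le\sigma'+\sigma''$.

By induction, the constraints of a subformula always permit $\sigma=0$, and they permit $\sigma>0$ exactly when the subformula is true at $u$. From now on, $\sigma$ denotes the variable of the whole formula.

A closed convex cone all of whose linear images are closed is polyhedral (Mirkil [15]). By Lemma 2, there is thus a matrix $M$ such that $M\mathcal K$ is not closed. Choose $q_0\in\operatorname{cl}(M\mathcal K)\setminus M\mathcal K$ and $q_1\in\operatorname{rel}(M\mathcal K)$. Add scalars $\tau,\gamma\ge0$ and a block $x$, with

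$$\tau+\gamma=1,\qquad\sigma\le\tau,\qquad Mx=(\tau-\sigma)q_0+\sigma q_1.\tag{4}$$

Given $0\le\sigma\le\tau$, the last equation has a solution $x\in\mathcal K$ if and only if $\sigma>0$ or $\tau=0$.

The second program minimizes $\gamma$. If $u\in\mathcal S$, we can take $\sigma>0$ and $\tau=1$, so the minimum is $0$. Otherwise $\sigma=\tau=0$, and the minimum is $1$. In both cases, the choice $\sigma=\gamma=0$, $\tau=1$ satisfies all constraints except the last equation of (4), and that equation can be satisfied with an arbitrarily small error. Lemma 1 gives $d^*=0$, attained.

The first program is obtained by adding the equation $\gamma=0$. The same approximate solutions show that it is weakly infeasible when $u\notin\mathcal S$. In total we have used $O(\ell)$ blocks. □

**Corollary 1 (Dichotomy)** *Let $\mathcal K$ be a closed semialgebraic convex cone. If $\mathcal K$ is polyhedral, then no program over a power of $\mathcal K$ is weakly infeasible, and no feasible one has $p^*>d^*$. Otherwise there is a continuous semialgebraic curve $\rho$ such that, for every $d$, the following are equivalent for a set $\mathcal T\subseteq[0,1]^d$.*

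1. *$\mathcal T$ is semialgebraic.*
2. *$\mathcal T$ is the set of weakly infeasible members of a family of programs over a power of $\mathcal K$, with $A$ and $c$ fixed and $b$ affine in $(\rho(u_1),\dots,\rho(u_d))$.*
3. *$\mathcal T$ is the set of feasible members with $p^*>d^*$ of such a family.*

**Proof:** The polyhedral case is linear programming duality. Otherwise, Lemma 2 and Theorem 1 show that 1 implies 2 and 3. The converses follow from quantifier elimination. □

## 4 Computation with a fixed matrix

In (3), a variable is multiplied by an input. In semidefinite programming, it can also be multiplied by the result of an earlier computation, even if that computation solved a semidefinite program.

A *circuit* with input $u\in\Re^d$ is a finite sequence of gates, each applied to inputs or to results of earlier gates. A gate returns a real constant, a sum, a difference or a product, or it is a *solver gate*. A solver gate receives the entries of $F=(F_0,\dots,F_q)$. If $F(x)\succeq0$ is feasible, it returns $\beta=1$ and the solution $x$ of least norm. Otherwise it returns $\beta=0$ and $x=0$.

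The *size* of the circuit is $d$ plus the number of gates plus the total number of their arguments. The solver gate with $p=1$ and $q=0$ is the *sign test* of $F_0\ge0$. Division is also available, by solving $ax=1$.

**Lemma 3** *Let $\hat a=a^2$ and $x,z\in\Re$. There exists $\omega$ with*

$$\begin{bmatrix}1&a&x\\a&\hat a&z\\x&z&\omega\end{bmatrix}\succeq0\tag{5}$$

*if and only if $z=ax$.*

**Proof:** The Schur complement of the first entry is $\begin{bmatrix}0&z-ax\\z-ax&\omega-x^2\end{bmatrix}$. □

Notice that (5) is linear in all five variables. Given a pair $(a,\hat a)$ and a variable $x$, we write $a\circ x$ for a new variable $z$ that is subject to (5), with a new $\omega$.

**Theorem 2 (Simulation)** *Let a circuit of size $s$ compute $f:\Re^d\to\Re^e$. There is a semidefinite system of size polynomial in $s$, with parameters $(u,t)\in\Re^d\times\Re$ and distinguished variables $v\in\Re^e$, such that*

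- *it is infeasible if $t<\|u\|^2$;*
- *if $t=\|u\|^2$, then it is feasible, and every solution has $v=f(u)$.*

*If all solver gates are sign tests, the size is $O(s)$. If the constants of the circuit are rational, the system is rational and can be constructed in polynomial time.*

**Proof:** To each input and each result of a gate we assign a pair of scalar variables $(a,\hat a)$. For the inputs we require

$$\begin{bmatrix}1&u_i\\u_i&\hat u_i\end{bmatrix}\succeq0\quad(i=1,\dots,d),\qquad\sum_i\hat u_i=t.\tag{6}$$

This implies $t\ge\|u\|^2$, which is the first assertion.

Now let $t=\|u\|^2$. Call a pair *exact* if, in every solution, $a$ has the value that it takes in the circuit and $\hat a=a^2$. The input pairs are exact by (6). We add constraints gate by gate, in such a way that every solution of the earlier constraints can be extended and the new pairs are exact.

For a constant $\kappa$, take the pair $(\kappa,\kappa^2)$. For a sum or difference of $a$ and $a'$, and for their product, take respectively

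$$\bigl(a\pm a',\ \hat a\pm2\,a\circ a'+\hat a'\bigr),\qquad\bigl(a\circ a',\ a\circ(a\circ\hat a')\bigr).$$

Lemma 3 gives both required properties.

Consider a solver gate whose arguments $F$ have exact pairs. By Lemma 3, we may impose any linear equation or linear matrix inequality whose coefficients are affine in $F$: each product of an entry $a$ of $F$ with a variable $x$ is replaced by $a\circ x$.

We first produce $\beta$. Require

$$0\le\beta\le1,\qquad\beta F_0+\sum_ix_i'F_i\succeq0,\tag{7}$$

and require $\mathcal R_0(F)$, with every term that contains no auxiliary variable multiplied by $1-\beta$. If $\beta>0$, division by $\beta$ shows that $F(x)\succeq0$ is feasible. If $\beta<1$, division by $1-\beta$ shows that it is infeasible. So $\beta$ must be the correct value, $0$ or $1$. That value is possible: solve whichever of the two alternatives is feasible, and set the variables of the other to zero. The pair $(\beta,\beta)$ is therefore exact.

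Product gates now give exact pairs for the entries of $G=\beta F$. The inequality $G(x)\succeq0$ is always feasible, and its least–norm solution $x^*$ is the remaining result of the gate. The semidefinite program

$$\min\left\{\eta\ \middle|\ G(x)\succeq0,\ \begin{bmatrix}I&x\\x^{\rm T}&\eta\end{bmatrix}\succeq0\right\}\tag{8}$$

has optimal value $\|x^*\|^2$. Introduce pairs $(x_i,\hat x_i)$, and require $G(x)\succeq0$ and $\hat x_i\ge x_i^2$. In addition, require the list $\mathcal R$ of Proposition 1 for (8), with $\gamma=\sum_i\hat x_i$. Every solution satisfies

$$\sum_i\hat x_i\le\|x^*\|^2\le\|x\|^2\le\sum_i\hat x_i.$$

Since the least–norm point is unique, $x=x^*$ and $\hat x_i=x_i^2$. Conversely, Proposition 1 shows that these values extend to a solution.

An arithmetic gate or a sign test adds a bounded amount to the size. A general solver gate adds an amount polynomial in its number of arguments. All constraints are explicit. □

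**Corollary 2** *For all $p$ and $q$, there is a rational semidefinite system of size polynomial in $p+q$ that is feasible at the parameter $(F,\|F\|^2)$ if and only if $F(x)\succeq0$ is feasible. There is another such system that is feasible if and only if $F(x)\succeq0$ is infeasible.*

**Proof:** Apply Theorem 2 to one solver gate, and add $\beta=1$ or $\beta=0$. □

Thus one matrix serves all semidefinite feasibility problems of given dimensions, and an exact Farkas lemma can be written with the data in the right hand side only.

**Corollary 3** *If a language is decidable in polynomial time with an oracle for rational semidefinite feasibility, then it is polynomial time many–one reducible to rational semidefinite feasibility. The matrix of the resulting instance depends only on the length of the input.*

**Proof:** On inputs of a given length, the oracle machine is simulated by a Boolean circuit with oracle gates, which can be constructed in polynomial time. By clearing denominators and padding with zeros, we may assume that all queries are integer matrix inequalities of one fixed format. Their entries are linear combinations of the query bits, and Boolean operations are polynomials on $\{0,1\}$. We therefore have a circuit in the above sense. Apply Theorem 2 and add the equation $v=1$. □

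## 5 Duality gaps of semidefinite programs

The following example shows how a simulated computation becomes a duality gap.

**Example 2** *For parameters $(u,t)\in\Re^2$, minimize $\gamma\ge0$ subject to*

$$\begin{bmatrix}1&u&t-\eta\\u&t-\eta&z\\t-\eta&z&\omega\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\eta&\gamma-z\\\gamma-z&\omega'\end{bmatrix}\succeq0.$$

*If $t>u^2$, the choice $\eta=t-u^2$ permits $\gamma=0$. If $t=u^2$, then $\eta=0$ and $\gamma=z=u^3$, while $d^*=0$ by Lemma 1. Hence, on the parabola, the program has duality gap $u^3$ for $u\ge0$, and it is weakly infeasible for $u<0$.*

**Lemma 4** *Every semialgebraic function $g:\Re^d\to\Re$ is computed by a circuit.*

**Proof:** Indicator functions of semialgebraic sets are computed by arithmetic and sign tests. It therefore suffices to compute $g$ on each piece of a finite semialgebraic partition.

Consider the polynomials that describe the graph of $g$. For each $u$, one of them vanishes at $(u,g(u))$ without being identically zero in its last variable, for otherwise the graph would contain a vertical interval. We may thus assume the following on our piece: $g(u)$ is a root of a polynomial $P(\xi)=P(u,\xi)$ of fixed degree $k\ge1$ in $\xi$, and the signs $\sigma_j$ of the derivatives $P^{(j)}(g(u))$ are constant. If $k=1$, a division suffices, so let $k\ge2$.

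Let $\mathcal Q$ consist of the polynomial $1$, the polynomials $\sigma_jP^{(j)}$ with $\sigma_j\ne0$, and the polynomials $\pm P^{(j)}$ with $\sigma_j=0$. By Thom's lemma, $g(u)$ is the only real root of $P$ at which all members of $\mathcal Q$ are nonnegative.

Consider the linear functionals $\lambda$ on the algebra $\Re[\xi]/(P)$ with

$$\lambda(1)=1,\qquad\lambda(Qh^2)\ge0\quad\text{for all }h\text{ and all }Q\in\mathcal Q.\tag{9}$$

This is a linear matrix inequality in $\lambda(\xi),\dots,\lambda(\xi^{k-1})$, whose coefficients are rational functions of $u$. Evaluation at $g(u)$ is a solution.

Let $\lambda$ be any solution. The form $\lambda(hh')$ is positive semidefinite, and its kernel is an ideal. On the quotient by this kernel, multiplication by $\xi$ is a self–adjoint operator $T$ with $P(T)=0$ and $Q(T)\succeq0$ for all $Q\in\mathcal Q$. All eigenvalues of $T$ therefore equal $g(u)$, whence $\lambda(\xi)=g(u)$. A solver gate applied to (9) returns this number. □

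We call $g:\Re^d\to[0,\infty]$ semialgebraic if the set $\mathcal S=\{u\mid g(u)<\infty\}$ and the restriction of $g$ to $\mathcal S$ are semialgebraic.

**Theorem 3** *Let $g:\Re^d\to[0,\infty]$ be semialgebraic. There is a semidefinite program with fixed $A$ and $c$, and with $b$ affine in $(u,t)$, such that the following hold.*

- *If $t>\|u\|^2$, it is strongly feasible and $p^*=d^*=0$.*
- *If $t<\|u\|^2$, it is strongly infeasible.*
- *If $t=\|u\|^2$, then $d^*=0$ and $p^*=g(u)$. The program is weakly feasible and attains its optimum if $g(u)<\infty$. Otherwise it is weakly infeasible.*

*Its size can be taken polynomial in the size of any circuit that computes the indicator function of $\mathcal S$ and a function agreeing with $g$ on $\mathcal S$.*

**Proof:** Such a circuit exists by Lemma 4. Call its two results $\beta$ and $v$. Take the system of Theorem 2, with $t$ replaced by $t-\eta$ for a new variable $\eta\ge0$. Add $\gamma\ge0$ and

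$$\begin{bmatrix}\eta&1-\beta\\1-\beta&\omega\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\eta&\gamma-v\\\gamma-v&\omega'\end{bmatrix}\succeq0,\tag{10}$$

and minimize $\gamma$.

If $t>\|u\|^2$, take $\eta=t-\|u\|^2$, $\gamma=0$, and $\omega,\omega'$ large. Thus $p^*=0$. By Lemma 1, $d^*=0$ whenever $t\ge\|u\|^2$, and none of these programs is strongly infeasible.

If $t=\|u\|^2$, then (6) forces $\eta=0$. Hence $\beta$ and $v$ have their values in the circuit, and (10) says that $\beta=1$ and $\gamma=v$. This gives $p^*=g(u)$, attained if finite.

Let $t<\|u\|^2$. If all equations hold up to errors that tend to zero, then (6) and $\eta\ge0$ give $t\ge\|u\|^2$ in the limit. So the program is strongly infeasible.

It remains to distinguish strong from weak feasibility. Let $Z$ be the convex set of all $(u,t,X)$ such that $X$ is a solution for the parameter $(u,t)$. Replace the semidefinite cone by its smallest face that contains all these $X$. This face is a semidefinite cone of no larger order, and the preceding arguments remain valid for it.

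The projection of $\operatorname{rel}Z$ is the interior of the projection of $Z$, which is $\{t>\|u\|^2\}$; see [20, Theorem 6.6]. At points of $\operatorname{rel}Z$, the matrix $X$ lies in the relative interior of the face. This proves strong feasibility for $t>\|u\|^2$.

Finally, $b$ lies in the image of $A$ for an open set of parameters, and hence for all parameters. Strong feasibility is therefore an open condition on $(u,t)$, and it fails on the paraboloid. □

**Remark 1** *Let $\mathcal C_{\mathcal S}$ be the convex set consisting of $\{t>\|u\|^2\}$ and the points $(u,\|u\|^2)$ with $u\in\mathcal S$. By Theorem 3, a circuit for the indicator function of $\mathcal S$ yields a semidefinite representation of $\mathcal C_{\mathcal S}$ of polynomial size. Conversely, such a representation yields a circuit with one solver gate. Hence each of the two minimal sizes is bounded by a polynomial in the other and in $d$.*

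Whether a matrix $A$ admits a weakly infeasible right hand side has short certificates in both directions, by the results of Pataki [18]. The question becomes hard when the right hand side is confined to an affine subspace. We refer to [2] for the class $\mathrm{NP}_\Re$ of the real number model.

**Corollary 4** *Given the matrix of a semidefinite program and an affine family of right hand sides, it is $\mathrm{NP}_\Re$–complete to decide whether some member of the family is weakly infeasible.*

**Proof:** A right hand side $b$ is weakly infeasible if and only if both (P) and the Farkas system $-A^{\rm T}y\succeq0$, $b^{\rm T}y\ge1$ are infeasible [13, Lemma 5]. A certificate consists of $b$ and solutions of the two corresponding lists $\mathcal R_0$.

Deciding whether a quartic polynomial $f$ has a real zero is $\mathrm{NP}_\Re$–complete [2]. Let $g=\infty$ at the zeros of $f$ and $g=0$ elsewhere. The system in the proof of Theorem 3, before the passage to a face, is constructed in polynomial time. It has a weakly infeasible member exactly when $f$ has a real zero. □

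## 6 Inexact data

No finite accuracy in the data determines the status of a program on the boundary of feasibility. A method can only give provisional verdicts and correct them later. We now count the corrections.

Let $\xi\in\Re^N$ be the inexact part of the data, and let $\mathcal S\subseteq\Re^N$ be the set of feasible instances. A *test* receives a nested sequence of open balls that contain $\xi$, with radii tending to zero. After each ball, it answers 'feasible', 'infeasible' or 'undecided', on the basis of the balls received so far. For every $\xi$ and every such sequence, its answers must be the correct verdict from some point on.

A *revision* is a verdict opposite to the most recent earlier verdict; the answer 'undecided' is not counted. We place no restriction on the computing power of a test. The next two lemmas are standard arguments in this setting, cf. [7, 23].

**Lemma 5** *If $\mathcal S\subseteq\Re^N$ is semialgebraic, then some test makes at most $N$ revisions.*

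**Proof:** Let $D_0=\Re^N$ and $D_{k+1}=\operatorname{cl}(D_k\cap\mathcal S)\cap\operatorname{cl}(D_k\setminus\mathcal S)$. These sets are closed, nested and semialgebraic. Each point of $D_{k+1}$ lies in $\operatorname{cl}\mathcal T\setminus\mathcal T$ for $\mathcal T=D_k\cap\mathcal S$ or for $\mathcal T=D_k\setminus\mathcal S$. Hence the dimensions decrease, and $D_{N+1}=\emptyset$.

Given a ball $B$, let $k$ be maximal with $B\cap D_k\ne\emptyset$. If all points of $B\cap D_k$ have the same status, report that status, and otherwise answer 'undecided'. As the balls shrink, $k$ does not increase, and no revision occurs while $k$ is constant. There are thus at most $N$ revisions.

If $\xi\in D_k\setminus D_{k+1}$, then all small balls around $\xi$ miss $D_{k+1}$, and they meet $D_k$ only in points with the status of $\xi$. So the test is eventually correct. □

If $\mathcal S$ and the balls are given by rational data, quantifier elimination makes this test an algorithm.

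We say that a vector $\epsilon\in[0,1]^L$ has *length* $j\ge1$ if its first $j$ entries are positive and the others are zero. A continuous map $\xi:[0,1]^L\to\Re^N$ is *alternating* if, for all $j$ and all $\epsilon$ of length $j$, the instance $\xi(\epsilon)$ is feasible exactly when $j$ is even.

**Lemma 6** *If there is an alternating map on $[0,1]^L$, then every test makes at least $L-1$ revisions on some input.*

**Proof:** Start with $\epsilon=(1,0,\dots,0)$, and present shrinking balls around $\xi(\epsilon)$ until the verdict is correct. Then make the next entry of $\epsilon$ positive, but so small that the new point $\xi(\epsilon)$ lies in the last ball. Continue with smaller balls around the new point, until the verdict is correct again. This can be done $L-1$ times. □

For a polyhedral cone and a fixed matrix, the set of feasible right hand sides is closed, and one revision suffices. For a curved cone, apply Theorem 1 to the formula 'for some even $j$, $u_j>0$ and $u_{j+1}=0$'. It shows that an inexact right hand side can force $\Omega(r)$ revisions over $\mathcal K^r$.

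For the semidefinite cone of order $n$, this argument yields only $\Omega(n)$ revisions. To match Lemma 5, we must exploit a fixed fraction of all data entries, although there is room for only $O(n)$ sign tests. We do so by letting the program compute which entries it should test.

**Theorem 4** *There is a constant $\kappa>0$ such that the following hold for semidefinite programs of order $n$ with $m\le n(n+1)/2$ equations.*

- *(a) Let $A$ be known and $b$ inexact. For every $A$, some test makes at most $m$ revisions. For some rational $A$, every test makes at least $\kappa m-1$ revisions on some input.*
- *(b) Let $A$ and $b$ be inexact, and let $m\ge n$. Some test makes at most $m(n^2+1)$ revisions. Every test makes at least $\kappa mn^2-1$ revisions on some input.*

**Proof:** The upper bounds follow from Lemma 5. For the lower bounds we use three components. Below, a unit vector is a column of the identity matrix, and $\bar v=(v,\|v\|^2)$.

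*Locating.* Let $v\in[0,1]^k$ have length $j$. If $\beta_i$ indicates $v_i>0$ and $\beta_{k+1}=0$, then $(\beta_i-\beta_{i+1})_i$ is the $j$th unit vector. By Theorem 2, a system of size $O(k)$ produces this unit vector from $\bar v$.

*Selecting.* Let $e\in\Re^r$ be a unit vector, and let $V$ be an $r\times(r+1)$ matrix. Taking the Schur complement of $I$ shows that

$$\begin{bmatrix}I&e&V\\e^{\rm T}&1&z^{\rm T}\\V^{\rm T}&z&\Omega\end{bmatrix}\succeq0\tag{11}$$

holds for some $\Omega$ if and only if $z=V^{\rm T}e$. We regard $V$, $z$ and $\Omega$ as entries of this block. It has order $2r+2$ and requires $O(r^2)$ equations.

*Pairing.* Let $e,e'\in\Re^k$ be unit vectors, and require

$$\begin{bmatrix}P&Y\\Y^{\rm T}&Q\end{bmatrix}\succeq0,\qquad\operatorname{diag}P=e,\qquad\operatorname{diag}Q=e',\qquad\sum_{i,j}Y_{ij}=1.\tag{12}$$

A zero diagonal entry forces a zero row, so $Y=e(e')^{\rm T}$. A solution of rank one exists. This component has order $2k$ and only $2k+1$ equations.

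We now prove (a). Let $r$ be even, and index $\epsilon\in[0,1]^{r^2}$ by pairs $(g,h)$ in lexicographic order. Put $w=(\epsilon_{g1})_g$. Let $V$ be the matrix whose $g$th row is $\bar v_g$, where $v_g=(\epsilon_{gh})_h$. We supply $\bar w$ and $V$ as right hand sides, and form the following system.

1. Locate, using $\bar w$, to obtain a unit vector $e$.
2. Select the row $z=V^{\rm T}e$ by (11).
3. Locate, using $z$, to obtain a unit vector $e'$.
4. Require $\sum_{h\text{ even}}e'_h=1$.

If the last positive entry of $\epsilon$ is $\epsilon_{gh}$, then the first three steps are feasible, and they force $e$ and $e'$ to be the $g$th and $h$th unit vectors. The length of $\epsilon$ is $(g-1)r+h$, which has the parity of $h$. We thus have an alternating map with $L=r^2$. The matrix is fixed and rational, the order is $O(r)$, and there are $O(r^2)$ equations.

For (b), index $\epsilon\in[0,1]^{k^2r^2}$ by $(i,j,g,h)$ in lexicographic order, where $i,j\le k$ and $g,h\le r$. Put $a=(\epsilon_{i111})_i$ and $a_i=(\epsilon_{ij11})_j$. For each $(i,j)$, form $\bar w_{ij}$ and $V_{ij}$ from $(\epsilon_{ijgh})_{g,h}$ as in (a). The system is now as follows.

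1. Supply $\bar a$ as a right hand side, and locate to obtain $e$.
2. Impose the $k+1$ equations $z=\sum_ie_i\bar a_i$, and locate, using $z$, to obtain $e'$.
3. Form $Y=e(e')^{\rm T}$ by (12).
4. Impose the $O(r^2)$ equations $(\bar w,V)=\sum_{i,j}Y_{ij}(\bar w_{ij},V_{ij})$, and append the system of part (a) for $(\bar w,V)$.

The numbers $\bar a_i$, $\bar w_{ij}$ and $V_{ij}$ in steps 2 and 4 are entries of the matrix $A$. They depend continuously on $\epsilon$. If the last positive entry of $\epsilon$ is $\epsilon_{ijgh}$, then steps 1–3 are feasible and force $Y$ to have a single nonzero entry $Y_{ij}=1$. Step 4 is then feasible exactly when $h$ is even. This gives an alternating map with $L=k^2r^2$, order $O(k+r)$, and $O(k+r^2)$ equations.

Finally, take $r=2\lfloor\delta\sqrt m\rfloor$ and $k=\lfloor\delta n\rfloor$, where $\delta>0$ is a small constant. We have $\sqrt m\le n$, and in (b) also $n\le m$. So the order is at most $n$, and there are at most $m$ equations. Pad with unused rows and columns and with trivial equations, and apply Lemma 6. If $r=0$, or if $k=0$ in (b), then the relevant quantity $m$ or $mn^2$ is bounded by a constant, and the claim is trivial for small $\kappa$. □

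The regularization in [13, Theorem 8] turns every feasible program into a strongly feasible one, by changing the cone. Remark 1 of [13] observes that the explicit primal–dual pair derived from Ramana's program, which has $O(n^3)$ equations, lacks this property. When $m$ is much larger than $n$, no reformulation with so few equations can have it, if its data depend continuously on $(A,b)$.

**Corollary 5** *Let $n\le m\le n(n+1)/2$, and let $\mathcal K'$ be any fixed convex cone in finite dimension. Suppose that a continuous map assigns to the semidefinite data $(A,b)$ a program $A'x=b'$, $x\in\mathcal K'$, with $M$ equations, that is strongly feasible if and only if (P) is feasible. Then $M\ge\kappa mn^2/4-1$.*

**Proof:** Restricting $x$ to the span of $\mathcal K'$, we may assume that $\mathcal K'$ has an interior. The ranks of $A'$ and $[A'\ b']$ are lower semicontinuous in the data. Let $\nu\le2M$ be their sum.

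Consider a feasible instance, with a solution $x$ in the interior of $\mathcal K'$. At nearby data with the same value of $\nu$, both ranks are unchanged, so the equations remain consistent. Since the pseudoinverse is continuous at constant rank, they have a solution close to $x$. Hence all sufficiently close infeasible instances have a larger value of $\nu$.

Follow the alternating map of Theorem 4(b), making the entries of $\epsilon$ positive one by one, each sufficiently small. Then $\nu$ never decreases, and it increases at each of the $L/2-1$ steps from a feasible to an infeasible instance. Thus $2M\ge L/2-1$. Apart from the trivial small cases, $L\ge\kappa mn^2$. □

## 7 Conclusion

With a fixed matrix, the pathologies of conic duality are absent for polyhedral cones and follow arbitrary semialgebraic patterns for the powers of any other closed semialgebraic cone. In semidefinite programming, the boundary of a single linear image of the cone can carry out any circuit of exact least–norm solves at polynomial cost. The same mechanism determines, up to a constant factor, the worst–case number of revisions caused by inexact data.

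Our programs are degenerate by design. The results do not concern well–posed instances, and they give neither a polynomial algorithm for semidefinite feasibility nor a lower bound on its running time.

Three questions remain. For a general curved cone we have prescribed where a gap occurs, but an arbitrary semialgebraic size of the gap has been obtained only in the semidefinite case. We do not know whether Theorem 2 has an analogue in which both the gates and the resulting program are second order cone programs. Finally, the number of revisions for fully inexact data is not determined here when $m<n$.
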